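\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[total={6.2in,8.75in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rbf}{\mathbf{R}}
\newcommand{\Dt}{\tilde{\mathbf{D}}}
\newcommand{\Mt}{\tilde{\mathbf{M}}}

\title{A Short Proof of the Asymptotics of\\ Tensor Generalized Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal imaging studies relate a repeatedly measured outcome to a repeatedly measured array. Tensor generalized estimating equations (GEE) fit such data with a low rank coefficient array and a working correlation matrix. With $n$ subjects and $p$ parameters, the main theorem of Zhang et al.\ (2014) gives a root with error $O_p(\sqrt{p/n})$ when $p=o(n^{1/2})$, and asymptotic normality when $p=o(n^{1/3})$, even if the working correlation is wrong. We give a short, self-contained proof. It never differentiates the estimating function, and it treats the estimated correlation as a few extra coordinates of the parameter. One Lipschitz bound then yields a uniform linearization with error $O_p(p^{3/2})$, from which both conclusions follow. The proof needs weaker conditions than the original, and it allows the normalization of the factors that identifiability requires.
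\end{abstract}

\section{Introduction}

Many neuroimaging studies record a brain scan and a clinical score at each of several visits. A regression of the score on the scan must cope with a very large array of coefficients and with correlation among the visits of one subject. \citet{Zhang2014} addressed both by combining the GEE of \citet{Liang1986} with the low rank tensor regression of \citet{Zhou2013}. Their main result is the consistency and asymptotic normality of the estimator as the number of parameters diverges (their Theorems 3 and 4), which includes the fixed-dimensional case (their Theorems 1 and 2). A journal version appeared as \citet{Zhang2019}. Our numbering and comparisons refer to the 2014 text.

That proof adapts the argument of \citet{Wang2011} for vector covariates, and these two papers are the closest earlier work. It differentiates the estimating function and splits the Jacobian into four matrices, one of which is later split into seven more. Three lemmas replace the estimated correlation in the function, replace it in the Jacobian, and reduce the Jacobian to its leading term.

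There is also a general literature on estimation in growing dimension. \citet{He2000} work under a stochastic equicontinuity condition, and \citet{Spokoiny2012} approximates a quasi-likelihood using generic chaining. \citet{Kuchibhotla2018} uses a contraction argument that requires uniform control of the Jacobian. \citet{Gauss2024} treat general estimating equations through matrix envelopes, matrix concentration and mixed-entropy inequalities. Applying such results to tensor GEE would still leave their uniformity conditions to be verified.

In this article we prove the required uniform approximation directly. The estimating function is a weight matrix times a residual vector. If the inverse working correlation is regarded as a free variable, the weight matrix is \emph{nonrandom}, and it is Lipschitz with constant of order $\sqrt{np}$. The correlation estimate converges at the same rate $\sqrt{p/n}$ that we seek for the coefficients, so one ball serves for both. On that ball the linearization error has just two terms. One is deterministic, and the other is controlled by an elementary maximal inequality.

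The individual tools are classical. The maximal inequality is an instance of Kolmogorov's chaining argument \citep[Section 2.2]{VW1996}, and we prove it in full. Handling an estimated nuisance parameter by a bound that is uniform in it is standard in semiparametrics \citep{Andrews1994}. Finding a root by Brouwer's theorem goes back at least to \citet{Aitchison1958}. Our contribution is to arrange these tools so that the Jacobian calculation and all three approximation lemmas become unnecessary, with no loss in the rates.

Section 2 sets up the estimating equations. Section 3 states the conditions and theorems, and Section 4 discusses them. The proofs are in the Appendix.

\section{Tensor Generalized Estimating Equations}

\subsection{Notations and Preliminaries}

Subject $i=1,\dots,n$ has at visit $j=1,\dots,m$ a response $Y_{ij}$ and an array $X_{ij}\in\mathbb R^{p_1\times\cdots\times p_D}$. Subjects are independent, and the arrays are treated as nonrandom. The coefficient array has the rank-$R$ CANDECOMP/PARAFAC form
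\[
B=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)},\qquad
B_d=[\beta_d^{(1)},\dots,\beta_d^{(R)}]\in\mathbb R^{p_d\times R}.
\]
The integers $m,D,R$ are fixed, while $p_1,\dots,p_D$ may grow with $n$. To allow a normalization of the factors, write
\[
\vect(B_1,\dots,B_D)=v_0+U\beta,\qquad \beta\in\mathbb R^p,
\]
where $v_0$ and $U$ are given and $U$ has orthonormal columns. The choice $v_0=0$, $U=I$ is the parametrization of \citet{Zhang2014}. There $p=R\sum_dp_d$, which has the order of their $p_n$. Other choices can fix selected entries of the factors, as in \citet{Zhou2013}. The true parameter is $\beta_0$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\|\xi\|_{L^q}=(\E\|\xi\|^q)^{1/q}$. Positive constants $c,C$ do not depend on $n,i,j$ and may change between occurrences.

\subsection{Estimating Equations}

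Let $\theta_{ij}(\beta)=\langle B,X_{ij}\rangle$, a polynomial in $\beta$ of degree at most $D$. The response $Y_{ij}$ follows a natural exponential family with parameter $\theta_{ij}(\beta_0)$. The mean function of the family is $\mu$ and its variance function is $\mu'$. The vectors $Y_i=(Y_{i1},\dots,Y_{im})^\top$ have a common correlation matrix $\Rbf_0$.

Let $\theta_i(\beta)$ and $\mu_i(\beta)$ be the $m$-vectors with entries $\theta_{ij}(\beta)$ and $\mu(\theta_{ij}(\beta))$, and put
\[
G_i(\beta)=\frac{\partial\theta_i(\beta)}{\partial\beta^\top},\qquad
A_i(\beta)=\mathrm{diag}_j\{\mu'(\theta_{ij}(\beta))\},\qquad
e_i=Y_i-\mu_i(\beta_0).
\]
Stacking over subjects gives the $nm$-vectors $Y$, $\boldsymbol\mu(\beta)$, $e$ and the $nm\times p$ matrix $G(\beta)$. Given an estimated working correlation $\widehat\Rbf$, the tensor GEE is
\begin{equation}\label{gee}
s(\beta):=\sum_{i=1}^nG_i(\beta)^\top A_i^{1/2}(\beta)\,\widehat\Rbf^{-1}A_i^{-1/2}(\beta)\{Y_i-\mu_i(\beta)\}=0 .
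\end{equation}
If $J$ is the Jacobian of $\vect B$ with respect to $\vect(B_1,\dots,B_D)$, then the $j$th column of $G_i^\top$ is $U^\top J^\top\vect X_{ij}$. For $U=I$, therefore, \eqref{gee} is exactly the equation studied in Section 3 of \citet{Zhang2014}.

\section{Theory}

\subsection{Regularity Conditions}

Put $\delta=\sqrt{p/n}$. We use the following conditions, whether $p$ is fixed or diverges.

\begin{enumerate}
\item[(C1)] $\|\nabla\theta_{ij}(\beta_0)\|\le C\sqrt p$, and the eigenvalues of $n^{-1}G(\beta_0)^\top G(\beta_0)$ lie in $[c,C]$.
\item[(C2)] $\|\widehat\Rbf^{-1}-\tilde\Rbf^{-1}\|_F=O_p(\delta)$ for a nonrandom symmetric matrix $\tilde\Rbf$, which may differ from $\Rbf_0$. The eigenvalues of $\tilde\Rbf$ and $\Rbf_0$ lie in $[c,C]$.
\item[(C3)] $c\le\Var(e_{ij})\le C$, and $\E\exp(xe_{ij})\le\exp(Cx^2)$ for all real $x$.
\item[(C4)] For each $K\ge1$ there is a constant $C_K$ such that, for all large $n$ and all $\beta$ with $\|\beta-\beta_0\|\le K\delta$,
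\[
\|\nabla^2\theta_{ij}(\beta)\|\le C_K\sqrt p,\qquad
C_K^{-1}\le\mu'(\theta_{ij}(\beta))\le C_K,\qquad
|\mu''(\theta_{ij}(\beta))|\le C_K .
\]
\end{enumerate}
By (C3) the natural parameter space is all of $\mathbb R$. Thus $\mu$ is smooth, $\mu'>0$, and $s$ is continuous on $\mathbb R^p$.

These conditions follow one by one from (A1*)--(A9*) of \citet{Zhang2014}, or from (A1)--(A9) when $p$ is fixed. Condition (C1) follows from their bound (A7*) on the entries of the gradient and their eigenvalue condition (A3*) at $\beta_0$. Condition (C2) is (A4*). Condition (C3) combines the uniformly sub-Gaussian standardized residuals of (A6*) with the variance bounds in (A8*). Condition (C4) is contained in their bounds (A8*) on the derivatives of $\mu$ and (A9*) on the Hessian, the latter being $O(1)$ where we allow $O(\sqrt p)$. They state these two bounds for \emph{some} multiple of $\delta$ and use them for large multiples. Lemma \ref{radius} shows that the two readings agree, so (C4) adds no assumption.

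Two of the original conditions need a correction. If $U=I$ and $D\ge2$, multiplying $B_1$ and dividing $B_2$ by the same scalar leaves $B$ unchanged. Hence $G^\top G$ is singular, and the lower eigenvalue bound in (A3*) can hold only after the factors are normalized. Also, (A9*) asks for a positive definite Hessian, whereas $\theta_{ij}$ is affine in each factor entry, so its Hessian has zero diagonal. Our proof does not exploit either inconsistency. It works for every $U$ and uses only an upper bound on the Hessian.

The resulting conditions can be met with $p\to\infty$. For example, take Gaussian responses, $D=2$ and $R=1$. Let both true factors equal $(1,0,\dots,0)^\top$, and fix the first entry of $B_1$ at one. Then $\nabla\theta_{ij}(\beta_0)$ lists the $p=p_1+p_2-1$ entries in the first row and column of $X_{ij}$, and $\|\nabla^2\theta_{ij}\|\le\|X_{ij}\|$. Conditions (C1), (C3) and (C4) hold whenever those entries form a design with the eigenvalue bounds in (C1) and $\|X_{ij}\|\le C\sqrt p$.

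\subsection{Asymptotics for Fixed and Diverging Dimension}

With $G_i$ and $A_i$ evaluated at $\beta_0$, define
\begin{align*}
\tilde s&=\sum_{i=1}^nG_i^\top A_i^{1/2}\tilde\Rbf^{-1}A_i^{-1/2}e_i,\qquad
\Dt=\sum_{i=1}^nG_i^\top A_i^{1/2}\tilde\Rbf^{-1}A_i^{1/2}G_i,\\
\Mt&=\Var(\tilde s)=\sum_{i=1}^nG_i^\top A_i^{1/2}\tilde\Rbf^{-1}\Rbf_0\tilde\Rbf^{-1}A_i^{1/2}G_i .
\end{align*}
The last two are the matrices $\Dt_{n1}(B_0)$ and $\Mt_n(B_0)$ of \citet{Zhang2014}. By (C1)--(C3),
\begin{equation}\label{eig}
\text{the eigenvalues of $\Dt$ and $\Mt$ lie in $[cn,Cn]$.}
\end{equation}
As usual, a \emph{root} means a sequence $\widehat\beta$ with $P\{s(\widehat\beta)=0\}\to1$.

\begin{theorem}\label{cons}
If (C1)--(C4) hold and $p=o(n^{1/2})$, then \eqref{gee} has a root with
\[
\|\widehat\beta-\beta_0\|=O_p(\sqrt{p/n}).
\]
\end{theorem}

\begin{theorem}\label{norm}
If (C1)--(C4) hold and $p=o(n^{1/3})$, then for every root as in Theorem \ref{cons} and every sequence of nonrandom unit vectors $b_n\in\mathbb R^p$,
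\[
b_n^\top\Mt^{-1/2}\Dt(\widehat\beta-\beta_0)\to N(0,1)\quad\text{in distribution.}
\]
\end{theorem}

These contain Theorems 3 and 4 of \citet{Zhang2014}, and their Theorems 1 and 2 when $p$ is fixed. The choice $\widehat\Rbf=\tilde\Rbf=I$ covers the working-independence initial estimator.

\section{Discussions}

Both growth conditions come from one error term of order $p^{3/2}$. Consistency needs it to be small compared with $\sqrt{np}$, the size of the vector $\tilde s$, which means $p=o(n^{1/2})$. Normality needs it to be small compared with $\sqrt n$, the size of one projection of $\tilde s$, which means $p=o(n^{1/3})$. We do not claim that these exponents are optimal.

The proof does not use bounded image entries, a compact parameter space, or a bound on $\mu'''$. The tensor structure enters the theorems only through (C1) and (C4). They therefore hold for any twice continuously differentiable systematic part satisfying those conditions, including one with additional vector covariates. We have kept the number of visits fixed, and the constants depend on it.

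\section*{Appendix: Technical Proofs}

\noindent\textbf{Outline of the proofs}

\noindent
Lemma \ref{max} is a maximal inequality, and Lemma \ref{lin} uses it to linearize $s$. The theorems then follow from two textbook results.
\begin{itemize}
\item \emph{Brouwer's theorem.} A continuous map of a closed Euclidean ball into itself has a fixed point.
\item \emph{Lyapunov's theorem.} If, for each $n$, the variables $\xi_{n1},\dots,\xi_{nn}$ are independent and centered, with $\sum_i\E\xi_{ni}^2=1$ and $\sum_i\E\xi_{ni}^4\to0$, then $\sum_i\xi_{ni}\to N(0,1)$ in distribution.
\end{itemize}
The final part of the Appendix only relates our formulation to the original one.

\begin{lemma}\label{max}
Assume (C3). Let $F$ be a nonrandom map from $T=\{t\in\mathbb R^d:\|t\|\le\rho\}$ to the $p\times nm$ matrices, with $\|F(t)-F(t')\|_F\le L\|t-t'\|$. Then
\[
\E\sup_{t\in T}\|\{F(t)-F(0)\}e\|\le C\sqrt d\,L\rho ,
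\]
where $C$ depends only on $m$ and the constant in (C3).
\end{lemma}

\begin{proof}
For $a\in\mathbb R^{nm}$, independence across subjects and H\"older's inequality within subjects give
\[
\E\exp(a^\top e)\le\prod_{i,j}\{\E\exp(ma_{ij}e_{ij})\}^{1/m}\le\exp(Cm\|a\|^2).
\]
Let $q\ge2$. Taking expectations in $|x|^q\le q^q\{\exp(x)+\exp(-x)\}$ at $x=\sqrt q\,a^\top e/\|a\|$ gives $\|a^\top e\|_{L^q}\le C\sqrt q\,\|a\|$. For a nonrandom matrix $\Gamma$ with rows $\gamma_l^\top$, the triangle inequality in $L^{q/2}$ then gives
\begin{equation}\label{mom}
\|\Gamma e\|_{L^q}^2\le\sum_l\|\gamma_l^\top e\|_{L^q}^2\le Cq\,\|\Gamma\|_F^2 .
\end{equation}

Let $T_0=\{0\}$, and for $k\ge1$ let $T_k$ be a maximal $2^{-k}\rho$-separated subset of $T$. Every point of $T$ is within $2^{-k}\rho$ of $T_k$, and comparing volumes gives $|T_k|\le(3\cdot2^k)^d$. Put $S_k=\max_{t\in T_k}\|\{F(t)-F(0)\}e\|$, and for $t\in T_k$ let $t^-$ be a nearest point of $T_{k-1}$. Bounding a maximum by an $\ell^q$ sum and using \eqref{mom} with $q=2d$, we get
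\begin{align*}
\E S_k-\E S_{k-1}&\le\E\max_{t\in T_k}\|\{F(t)-F(t^-)\}e\|\\
&\le|T_k|^{1/q}\,C\sqrt q\,L\,2^{1-k}\rho\le C\sqrt d\,L\rho\,2^{-k/2}.
\end{align*}
Sum over $k$. Since $S_0=0$ and $S_k$ tends to the supremum by continuity, Fatou's lemma finishes the proof.
\end{proof}

\begin{lemma}\label{lin}
Assume (C1)--(C4) and $p=o(n^{1/2})$. For each fixed $K\ge1$,
\[
\sup_{\|h\|\le K\delta}\|s(\beta_0+h)-\tilde s+\Dt h\|=O_p(p^{3/2}).
\]
\end{lemma}

\begin{proof}
Let $t=(h,V)\in\mathbb R^{p+m^2}$, where $V$ is an $m\times m$ matrix and $\|t\|^2=\|h\|^2+\|V\|_F^2$. Let $P(t)$ and $Q(t)$ be the nonrandom $p\times nm$ matrices whose $i$th blocks are
\[
G_i^\top A_i\qquad\text{and}\qquad G_i^\top A_i^{1/2}(\tilde\Rbf^{-1}+V)A_i^{-1/2},
\]
evaluated at $\beta=\beta_0+h$. Then $\tilde s=Q(0)e$ and $\Dt=Q(0)P(0)^\top$. Since $P^\top$ is the Jacobian of the mean, $Y-\boldsymbol\mu(\beta)=e-\int_0^1P(xt)^\top h\,dx$. Hence
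\begin{align}
&Q(t)\{Y-\boldsymbol\mu(\beta)\}-\tilde s+\Dt h\notag\\
&\qquad=\{Q(t)-Q(0)\}e-\int_0^1\{Q(t)P(xt)^\top-Q(0)P(0)^\top\}h\,dx .\label{id}
\end{align}
At $V=\widehat\Rbf^{-1}-\tilde\Rbf^{-1}$ the left side is the vector in the lemma, and this $V$ is $O_p(\delta)$ by (C2). So it suffices to show, for every fixed $K$, that the right side is $O_p(p^{3/2})$ uniformly on $T=\{\|t\|\le K\delta\}$. Below, $t,t'\in T$ correspond to $\beta,\beta'$, the sample size is large, and $\lesssim$ hides constants that may depend on $K$.

By (C4), each of the $nm$ rows of $G$ is Lipschitz with constant $C_K\sqrt p$. With (C1) and $\sqrt{np}\,\delta=p\lesssim\sqrt n$, this gives
\begin{equation}\label{G}
\|G(\beta)-G(\beta')\|_F\lesssim\sqrt{np}\,\|\beta-\beta'\|,\qquad
\|G_i(\beta)\|\lesssim\sqrt p,\qquad \|G(\beta)\|\lesssim\sqrt n .
\end{equation}
Let $F$ be either $P$ or $Q$, and write its $i$th block as $G_i^\top W_i(t)$. Each entry of $W_i$ is zero, $\mu'(\theta_{ij})$, or $(\tilde\Rbf^{-1}+V)_{jk}\{\mu'(\theta_{ij})/\mu'(\theta_{ik})\}^{1/2}$. On $T$ each $\theta_{ij}$ ranges over an interval where $\mu'$, $1/\mu'$ and $\mu''$ are bounded, by (C4). Thus $W_i$ is a bounded Lipschitz function of $(\theta_i,V)$, uniformly in $i$, and
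\[
\sum_i\|W_i(t)-W_i(t')\|_F^2\lesssim\sum_i\|\theta_i(\beta)-\theta_i(\beta')\|^2+n\|V-V'\|_F^2\lesssim n\|t-t'\|^2,
\]
where the last step uses $\|G\|\lesssim\sqrt n$. It follows that
\begin{align*}
\|F(t)\|&\le\|G(\beta)\|\max_i\|W_i(t)\|\lesssim\sqrt n,\\
\|F(t)-F(t')\|_F&\le\|G(\beta)-G(\beta')\|_F\max_i\|W_i(t)\|\\
&\quad+\max_i\|G_i(\beta')\|\Big\{\sum_i\|W_i(t)-W_i(t')\|_F^2\Big\}^{1/2}
\lesssim\sqrt{np}\,\|t-t'\| .
\end{align*}
These two bounds show that the integral in \eqref{id} has norm $\lesssim\sqrt n\cdot\sqrt{np}\,\delta\cdot\delta=p^{3/2}$. By Lemma \ref{max}, the other term satisfies
\[
\E\sup_{t\in T}\|\{Q(t)-Q(0)\}e\|\lesssim\sqrt{p+m^2}\,\sqrt{np}\,\delta\lesssim p^{3/2}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{cons}}

\begin{proof}
The fixed points of the continuous map $\Phi(h)=h+\Dt^{-1}s(\beta_0+h)$ give the zeros of $s$. By Lemma \ref{lin} and \eqref{eig},
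\[
\sup_{\|h\|\le K\delta}\|\Phi(h)\|\le\|\Dt^{-1}\tilde s\|+O_p(p^{3/2}/n)=\|\Dt^{-1}\tilde s\|+o_p(\delta).
\]
Moreover $\E\|\Dt^{-1}\tilde s\|^2=\mathrm{tr}(\Dt^{-1}\Mt\Dt^{-1})\le C\delta^2$, with $C$ independent of $K$. By Chebyshev's inequality, $\Phi$ maps the ball $\|h\|\le K\delta$ into itself with probability at least $1-4C/K^2-o(1)$. On that event Brouwer's theorem gives a zero of $s$ within $K\delta$ of $\beta_0$.

Let $\widehat\beta$ be the point of the closed set $\{s=0\}$ nearest to $\beta_0$, with ties broken lexicographically, and let $\widehat\beta=\beta_0$ if the set is empty. Since $K$ is arbitrary, $\widehat\beta$ is a root and $\|\widehat\beta-\beta_0\|=O_p(\delta)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{norm}}

\begin{proof}
Since $\widehat\beta-\beta_0=O_p(\delta)$, we may substitute it for $h$ in Lemma \ref{lin}. This gives $\Dt(\widehat\beta-\beta_0)=\tilde s+O_p(p^{3/2})$. By \eqref{eig},
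\[
b_n^\top\Mt^{-1/2}\Dt(\widehat\beta-\beta_0)=\sum_{i=1}^na_i^\top e_i+O_p\big(\sqrt{p^3/n}\big),
\]
where $a_i^\top=b_n^\top\Mt^{-1/2}G_i^\top A_i^{1/2}\tilde\Rbf^{-1}A_i^{-1/2}$ is evaluated at $\beta_0$. The remainder is $o_p(1)$. The summands are independent and centered, and their variances add to one because $\Mt=\Var(\tilde s)$. Finally, $\|a_i\|\le C\sqrt{p/n}$ by (C1)--(C3) and \eqref{eig}, so \eqref{mom} gives $\sum_i\E(a_i^\top e_i)^4\le Cp^2/n\to0$. Lyapunov's theorem completes the proof.
\end{proof}

\noindent\textbf{Relation to the original formulation}

\noindent
The next lemma shows that it is enough to assume the Hessian bound for one multiple of $\delta$, as (A9*) does.

\begin{lemma}\label{radius}
Assume (C1), (C3) and $p=o(n^{1/2})$. If $\|\nabla^2\theta_{ij}(\beta)\|\le C\sqrt p$ on $\|\beta-\beta_0\|\le\Delta\delta$ for one constant $\Delta>0$, then (C4) holds.
\end{lemma}

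\begin{proof}
For unit vectors $u,w$, the function $x\mapsto w^\top\nabla^2\theta_{ij}(\beta_0+x\delta u)w$ is a polynomial in one variable of degree at most $D$. All norms on the space of such polynomials are equivalent. Its maximum modulus on $[-K,K]$ is therefore at most that on $[-\Delta,\Delta]$ times a constant depending only on $K,\Delta,D$. This proves the Hessian bound in (C4). With (C1), it also gives $|\theta_{ij}(\beta)-\theta_{ij}(\beta_0)|\lesssim\sqrt p\,\delta\to0$ on $\|\beta-\beta_0\|\le K\delta$.

Let $\psi(x)=\log\E\exp(xe_{ij})$. In a natural exponential family, $\mu'(\theta_{ij}(\beta_0)+x)=\psi''(x)$. On $[-1,1]$ the function $\E\exp(xe_{ij})$ is at least one by Jensen's inequality, and its first three derivatives are uniformly bounded by (C3). Hence $|\psi'''|\le C$ there, and $|\psi''(x)-\Var(e_{ij})|\le C|x|$. The bounds on $\mu'$ and $\mu''$ follow for large $n$.
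\end{proof}

A normalization that removes only redundant parameters also loses none of the original equations. Suppose that $p$ equals the maximal rank of $J$, as it does in the example of Section 3.1, and let $\widehat\beta$ be as in Theorem \ref{cons}. By \eqref{G}, $\|G(\widehat\beta)-G(\beta_0)\|=O_p(p)=o_p(\sqrt n)$. By (C1), $G(\widehat\beta)$ then has rank $p$ with probability tending to one. On that event $JU$ has rank $p$ at $\widehat\beta$, so it has the same column space as $J$. Thus $U^\top J^\top z=0$ implies $J^\top z=0$ for every $z$, and the factors $v_0+U\widehat\beta$ solve all $R\sum_dp_d$ unnormalized equations.

\end{document}
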